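\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\mes}{\textsc{mes}}

\title{\bf Proportionality Degree of Sequential Rules:\\
Extended Justified Representation Forces a Factor of One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approval-based participatory budgeting, where a voter's satisfaction is the number of funded projects she approves. The Method of Equal Shares (\mes) guarantees a group that deserves $\ell$ projects an average satisfaction of about $\ell/2$, and Filos-Ratsikas, Gogulapati and Kalantzis conjectured that no rule does better. We examine this conjecture for \emph{sequential} rules: those that fund projects one at a time, in such a way that deleting a project not yet funded leaves the earlier choices unchanged.

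We prove that every sequential rule satisfying Extended Justified Representation (EJR) has worst-case proportionality degree between $(\ell-1)/2$ and $(\ell+1)/2$. Thus \mes{} is optimal in this class up to one project. The upper bound uses unit costs and a budget $k$ that is at least exponential in $\ell$. It persists if the rule may fund $o(k)$ projects per step and withdraw $o(k)$ of its choices. The same construction shows that no sequential rule always selects from the core, and that no sequential rule with EJR approximates the core within a constant factor. EJR is essential for the bound on the degree: we give a sequential rule that satisfies Proportional Justified Representation and has degree at least $\ell-3\sqrt{\ell}$ for arbitrary costs.
\end{abstract}

\section{Introduction}
In participatory budgeting (PB), residents vote on public projects and a rule decides which of them to fund from a limited budget. The best-known rules build their outcome step by step: they find the most deserving project given what has been funded so far, fund it, and repeat. Greedy approval, Phragm\'en's rule and the Method of Equal Shares (\mes) all work in this way, which makes them fast and easy to explain \citep{rey2023}.

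The fairness of a rule is usually assessed in two ways. The first is axiomatic. If a group agrees on $\ell$ projects and its share of the budget covers their cost, then Extended Justified Representation (EJR) requires that some member approve $\ell$ funded projects \citep{aziz2017,peters2021}. The second is quantitative. The \emph{proportionality degree} is the average satisfaction that such a group is guaranteed \citep{skowron2021}. EJR implies a degree of about $\ell/2$. With unit costs, Proportional Approval Voting (PAV) and its local search version satisfy EJR and attain the optimal degree $\ell-1$ \citep{aziz2018}, but neither commits to projects one at a time.

\citet{filos2026} brought the proportionality degree to approval-based PB. They found that \mes, which satisfies EJR, and Phragm\'en's rule, which does not, both lose the same factor of one half. They conjectured that this factor is optimal.

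This leaves the cause of the loss unexplained. It might come from the particular payments that the two rules use, from unequal costs, or from selecting sequentially. In particular, could a better designed sequential rule keep EJR and approach the degree of PAV?

\subsection{Our Contribution}
We show that it could not. We call a rule \emph{sequential} if it selects projects one at a time and deleting a project that has not yet been selected does not change the selections made so far (Definition~\ref{def:seq}). Such a rule need not use payments, treat voters symmetrically, or run in polynomial time, and it knows the budget in advance. For approval ballots, with satisfaction measured by the number of approved projects, we prove the following.

\begin{itemize}[leftmargin=*]
\item[-] \emph{Every sequential rule with EJR has degree between $(\ell-1)/2$ and $(\ell+1)/2$} (Theorem~\ref{thm:degree}). The new part is the upper bound. Within this class, the conjectured optimality of \mes{} holds up to one project.
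\item[-] \emph{Up to one project, these rules guarantee the supporters of unfunded projects nothing beyond the axiom EJR+.} Take any unit-cost outcome satisfying EJR+, with an integer number $q\ge2$ of voters per unit of budget. Its voters and unfunded projects can be embedded in a larger election in which the given rule rejects the same projects and gives each of these voters at most one more approved project (Theorem~\ref{thm:transfer}).
\item[-] \emph{No sequential rule always selects from the core}, and no sequential rule with EJR approximates the core within a constant factor (Theorem~\ref{thm:core}).
\end{itemize}

All three results come from one construction (Theorem~\ref{thm:main}). It uses unit costs, so the results also hold for multiwinner voting. With budget $k$, they extend to rules that select $o(k)$ projects per step and later withdraw $o(k)$ of their choices. They are worst-case results on large elections: our instance with average satisfaction at most $\ell/2+1$ has $k=\ell^{O(\ell)}$.

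As a complement, we show that EJR cannot be weakened to Proportional Justified Representation (PJR) in the first result. A variant of Phragm\'en's rule is sequential, runs in polynomial time, satisfies PJR, and has degree at least $\ell-3\sqrt\ell$ for arbitrary costs (Theorem~\ref{thm:partial}). Hence the unrestricted conjecture is false, and among sequential rules \emph{requiring EJR asymptotically halves the best attainable degree}.

\subsection{Related Work}
For multiwinner voting, \citet{sanchez2017} showed that EJR implies degree $(\ell-1)/2$, and \citet{aziz2018} showed that $\ell-1$ is optimal. \citet{skowron2021} analyzed Phragm\'en's rule and sequential PAV, neither of which satisfies EJR. \mes{} is due to \citet{peters2020}. It was extended to PB by \citet{peters2021}, and Phragm\'en's rule by \citet{los2022}. \citet{brillpeters2023} introduced EJR+ and showed that both \mes{} and their Greedy Justified Candidate Rule satisfy it.

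The work closest to ours is that of \citet{filos2026}. For a group that deserves a set $T$, they give the lower bound $\frac12(\cost(T)/\max_{t\in T}\cost(t)-1)$ for \mes{} and for Phragm\'en's rule, with a nearly matching instance for each. Their upper bound for arbitrary rules is about twice as large. Our bad group has the same staircase of satisfactions as their instance for \mes; the difficulty is to force this staircase without knowing the rule. For additive utilities, \citet{skowron2026a} derives the factor $1/2$ from EJR and also attains it with a rule in the style of Phragm\'en.

\citet{becker2026} recently proved that the core of an approval-based multiwinner election is nonempty and that local search finds an outcome in it. \citet{skowron2026b} extended the existence result to PB with additive utilities, up to one project. Earlier, \citet{peters2020} had shown that \mes{} approximates the core within a logarithmic factor and that no welfarist rule always selects from it. Theorem~\ref{thm:core} rules out a second broad family of rules. It contrasts with a result of Lin and Wang, reported by \citet{becker2026}, that Phragm\'en's rule approximates the core within a factor of two.

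Our notion of a sequential rule, and the use of an adversary that deletes items not yet chosen, follow the priority algorithms of \citet{borodin2003}. Forcing progress on a shrinking set of survivors is an idea familiar from cup games, which go back to \citet{dietz1987}. We are not aware of earlier bounds of this kind for the degree or the core that cover all sequential rules with EJR.

\section{Preliminaries}
An approval-based \emph{PB instance} $I$ consists of:
\begin{itemize}[leftmargin=*]
\item[-] a set $N$ of $n$ voters and a finite set $P$ of projects;
\item[-] a budget $B>0$ and a positive cost $\cost(t)$ for each $t\in P$, extended additively to sets;
\item[-] an approval set $A_i\subseteq P$ for each $i\in N$.
\end{itemize}
The voters who approve a project are its \emph{supporters}. The \emph{satisfaction} of voter $i$ with $W\subseteq P$ is $u_i(W)=|A_i\cap W|$. A \emph{rule} $f$ returns an outcome $f(I)\subseteq P$ of cost at most $B$. In a \emph{unit-cost} instance every project costs $1$ and the budget is an integer $k$; we then call $q=n/k$ the \emph{quota}. Groups of voters are always nonempty.

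\begin{definition}[Cohesive Group]
For $T\subseteq P$, a group $V$ is \emph{$T$-cohesive} if all its members approve all of $T$ and $\cost(T)\le B|V|/n$.
\end{definition}

\begin{definition}[Proportionality Degree]
Let $\avg_W(V)=\frac1{|V|}\sum_{i\in V}u_i(W)$. The \emph{proportionality degree} $d_f(\ell)$ is the infimum of $\avg_{f(I)}(V)$ over all instances $I$, all sets $T$ of $\ell$ projects, and all $T$-cohesive groups $V$.
\end{definition}

\citet{filos2026} express their bounds through $\cost(T)/\max_{t\in T}\cost(t)$. This ratio is at most $|T|$, with equality when costs are equal. Our lower bounds allow arbitrary costs and our upper bounds use unit costs, so both can be compared with theirs directly.

\begin{definition}[PJR, EJR and EJR+]
A set $W\subseteq P$ satisfies
\begin{itemize}[leftmargin=*]
\item[-] \emph{PJR} if $|W\cap\bigcup_{i\in V}A_i|\ge|T|$ for every $T$ and every $T$-cohesive group $V$;
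\item[-] \emph{EJR} if, for every $T$, every $T$-cohesive group has a member $i$ with $u_i(W)\ge|T|$;
\item[-] \emph{EJR+}, in a unit-cost instance, if for every integer $j\ge1$ every project outside $W$ has fewer than $jq$ supporters $i$ with $u_i(W)<j$.
\end{itemize}
A rule satisfies an axiom if all its outcomes do.
\end{definition}

\begin{definition}[Core]
For $\gamma\ge1$, an outcome $W$ is in the \emph{$\gamma$-core} if there are no group $V$ and set $T\subseteq P$ such that $\gamma\cost(T)\le B|V|/n$ and $u_i(T)\ge\gamma(u_i(W)+1)$ for all $i\in V$. The $1$-core is the \emph{core}.
\end{definition}

The $\gamma$-core relaxes both the size of the objecting group and its gain, so a negative result for it applies to either relaxation alone. Every outcome in the core satisfies EJR.

\section{Proportionality Degree of Sequential Rules with EJR}
We begin by defining the rules under consideration.

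\begin{tcolorbox}[standard jigsaw,opacityback=0]
\begin{definition}[Sequential Rule]\label{def:seq}
A \emph{procedure} assigns to each instance a finite chain $\emptyset=W_0\subset W_1\subset W_2\subset\cdots$ of sets of projects. These sets are its \emph{prefixes}, and the last one is its \emph{outcome}. The procedure is \emph{stable} if every prefix $W$ remains a prefix when any projects outside $W$ are deleted from the instance.

\medskip
A rule is \emph{sequential} if it returns the outcome of a stable procedure that adds one project per step.

\medskip
A rule is \emph{nearly sequential} if, on unit-cost instances, it returns a subset of the outcome of a stable procedure that adds at most $r(k)$ projects per step and at most $k+r(k)$ in total, for some function $r(k)=o(k)$.
\end{definition}
\end{tcolorbox}

Suppose that in each step a rule selects the eligible project of highest priority, breaking ties by a fixed order on project names. Suppose also that eligibility and priority depend only on the project itself, the voters, the budget and the earlier selections. Then the rule is sequential. Greedy approval, Phragm\'en's rule, the sequential Thiele rules, the Greedy Justified Candidate Rule, and \mes{} with or without greedy exhaustion are all sequential. A local search that picks entering projects by such priorities and makes $o(k)$ removals is nearly sequential: record every project that has ever entered. The definition is not meant to cover rules that compare complete runs, such as \mes{} with a search over the voters' endowments.

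The lower bound on the degree is known for unit costs \citep{sanchez2017} and, under a divisibility assumption, for PB \citep{skowron2026a}. We include a short proof that needs neither assumption.

\begin{theorem}\label{thm:lower}
If $f$ satisfies EJR, then $d_f(\ell)\ge(\ell-1)/2$.
\end{theorem}
\begin{proof}
Let $V$ be $T$-cohesive, with $|T|=\ell$ and $|V|=v$. The $p$ least satisfied members of $V$ are cohesive for the $\lfloor p\ell/v\rfloor$ cheapest projects of $T$. By EJR, the $p$-th smallest satisfaction in $V$ is at least $\lfloor p\ell/v\rfloor$. The average is therefore at least
\[
\frac1v\sum_{p=1}^v\lfloor p\ell/v\rfloor\ \ge\ \int_0^1\lfloor x\ell\rfloor\,dx=\frac{\ell-1}2.\qedhere
\]
\end{proof}

\subsection{The Construction}
The upper bound rests on the fact that EJR alone can use up almost the whole budget. We keep this possibility open while the rule runs. The rule must then avoid almost all projects that do too little towards EJR, and these will include the projects of our cohesive group.

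The main obstacle is that the rule may spread its selections thinly over many voters, so that nobody reaches the satisfaction we are aiming for. We therefore designate some voters as \emph{climbers} and make every safe project on offer benefit one of them. After a while, we keep some of the climbers who have gained. The remaining climbers are used to keep the EJR claims of the other affected voters binding.

Fix integers $L,q\ge2$ and $r\ge1$, and let
\[
M=Lq,\qquad z=M^6r,\qquad k\ge M^{3L+9}r,\qquad n=qk.
\]
Note that $M\ge2L\ge4$. Fix a stable procedure on unit-cost instances with these $n$ voters and budget $k$. We assume that it adds at most $r$ projects per step and at most $k+r$ in total, and that its outcome always satisfies EJR.

\paragraph{Positions.}
A \emph{type} is a nonempty set of at most $M$ voters. For each type $S$ we create $L$ projects whose set of supporters is exactly $S$. Given a set $W$ of these projects and a family $\FF$ of types, let $I(W,\FF)$ be the instance that consists of $W$ and all projects with types in $\FF$. The pair $(W,\FF)$ is a \emph{position} if $W$ is a prefix for $I(W,\FF)$. The \emph{outcome of the position} is the outcome of the procedure on that instance. Unless we mention the outcome, satisfaction refers to the current set $W$.

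We use EJR only in the following form.
\begin{itemize}
\item[(E)] If $S\in\FF$ and $|S|=jq$ with $1\le j\le L$, then some member of $S$ has satisfaction at least $j$ in the outcome of $(W,\FF)$.
\end{itemize}

\paragraph{Roles and types.}
We maintain a \emph{level} $\lambda\in\{1,\dots,L\}$ and write $s=\lambda q-1\ge1$. Each voter is a \emph{pool voter}, a \emph{climber}, \emph{finished}, or \emph{sealed} in a gadget. Pool voters and climbers are \emph{active}. The \emph{deficit} of an active voter is $\df(i)=\max\{\lambda-u_i(W),0\}$, and the deficit of a set is the sum over its members.

Every unsealed voter has a \emph{label}. An active voter is labeled with the current level, and a finished voter with the level at which she finished. The family $\FF$ always consists of exactly the following types.
\begin{itemize}[leftmargin=*]
\item[-] \emph{Full types.} For $\lambda\ge2$, these are the sets of one climber and $s$ pool voters. For $\lambda=1$ there are no climbers, and the full types are the sets of $q$ pool voters.
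\item[-] \emph{Light types.} These are the nonempty sets of unsealed voters that, for every $j\in\{1,\dots,L\}$, have fewer than $jq$ members with label at most $j$.
\item[-] \emph{Gadget types.} These are specified when a gadget is sealed, and contain only voters of that gadget.
\end{itemize}
A full type has exactly $\lambda q$ active members, and a light type has fewer.

We start at level $L$ with $W=\emptyset$, with $M^{3L}z$ climbers, and with all other voters in the pool. This is a position. We then apply three operations.
\begin{itemize}[leftmargin=*]
\item[-] \textsc{Advance}. Replace $W$ by a prefix for $I(W,\FF)$ that contains it. Roles do not change.
\item[-] \textsc{Seal}. At a level $\lambda\ge2$, choose a set $X$ of climbers and a set $Y$ of pool voters with
\begin{equation}\label{eq:balance}
s\df(X)\le\df(Y)<s\df(X)+\lambda.
\end{equation}
Seal $X\cup Y$ in a new gadget. Its types are the sets of one member of $X$ and $s$ members of $Y$. They stay in $\FF$ from then on.
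\item[-] \textsc{Descend}. This is allowed when every climber has satisfaction at least $\lambda$ and every pool voter has satisfaction $0$. The climbers become finished with label $\lambda$, and the level drops to some $\lambda'<\lambda$. If $\lambda'\ge2$, then $M^{3L}z$ pool voters become the new climbers.
\end{itemize}

\begin{lemma}\label{lem:position}
No operation adds a type to $\FF$, and every operation turns a position into a position.
\end{lemma}
\begin{proof}
\textsc{Advance} changes neither $\FF$ nor the instance $I(W,\FF)$. Labels never increase and sealed voters stay sealed, so no operation creates a light type. After \textsc{Seal}, both the new gadget types and the remaining full types were full types before. After \textsc{Descend}, a full type consists of $\lambda'q<\lambda q$ voters whose previous label was $\lambda$, so it was a light type before. Thus \textsc{Seal} and \textsc{Descend} only delete projects outside $W$, and $W$ remains a prefix by stability.
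\end{proof}

\paragraph{Credits.}
For the analysis, give each voter $1/q$ credits, so that there are $k$ credits in total. A project added by \textsc{Advance} is a \emph{gadget project} if its type is a gadget type at that time. Otherwise it is \emph{open}. We process the added projects one by one in order of selection, ordering those of the same step arbitrarily. For an open project, each active supporter whose satisfaction is still below $\lambda$ pays $1/(\lambda q)$ credits. There are no other payments.

By induction, an active voter $i$ always holds $\df(i)/(\lambda q)$ credits and a finished voter holds none. \textsc{Descend} preserves this because the voters who stay active have satisfaction $0$.

An open project collects at most one credit. We call it \emph{regular} if it collects exactly one, and \emph{wasteful} otherwise. We record three immediate facts:
\begin{itemize}[leftmargin=*]
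\item[-] a wasteful project collects at most $1-1/M$ credits;
\item[-] a project of a light type is wasteful;
\item[-] a regular project has a full type, and all its supporters pay for it.
\end{itemize}

The next lemma shows that EJR forces the procedure to spend almost as much on a gadget as the credits sealed in it.

\begin{lemma}\label{lem:gadget}
Suppose that a gadget is sealed when the prefix is $W$ and its members hold $c$ credits. Then the outcome of every later position contains at least $c-L-1$ projects outside $W$ that have one of this gadget's types.
\end{lemma}
\begin{proof}
Let $X,Y,\lambda,s$ and the deficits refer to the moment of sealing, and let $x=\df(X)$. By \eqref{eq:balance} and $s+1=\lambda q$,
\[
c=\frac{\df(X)+\df(Y)}{\lambda q}<x+1.
\]
Let $g$ be the number of projects in question. By Lemma~\ref{lem:position}, they are the only projects of the outcome outside $W$ that members of $X\cup Y$ approve. Each has one supporter in $X$ and $s$ supporters in $Y$.

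If every member of $X$ has satisfaction at least $\lambda$ in the outcome, then $g\ge x$. Otherwise, fix a member of $X$ who stays below $\lambda$. She forms a gadget type with any $s$ members of $Y$. By (E), fewer than $s$ members of $Y$ stay below $\lambda$. Hence $sg\ge\df(Y)-s\lambda\ge s(x-\lambda)$. In both cases $g\ge x-L\ge c-L-1$.
\end{proof}

It follows that the procedure has very little room for waste. The bound below does not grow with the sizes of the gadgets.

\begin{lemma}\label{lem:waste}
Consider a sequence of operations that seals at most $L^2$ gadgets, reaches level $1$, and then advances to the outcome. At its end, fewer than $q$ pool voters have satisfaction $0$. Moreover, at most $M^4r$ projects in the whole sequence are wasteful.
\end{lemma}
\begin{proof}
The first claim is (E) for the full types of level $1$. It implies that the pool is left with less than one credit.

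Suppose the outcome has $o$ open projects, of which $w$ are wasteful, and $g$ gadget projects. The open projects have collected at most $o-w/M$ credits. By Lemma~\ref{lem:gadget}, the sealed voters hold at most $g+L^2(L+1)$ credits. Finished voters hold none. Counting all $k$ credits and using $o+g\le k+r$, we obtain
\[
k\ \le\ o-\frac wM+g+L^2(L+1)+1\ \le\ k+r-\frac wM+L^2(L+1)+1.
\]
Therefore $w\le M(r+L^3+L^2+1)\le M\cdot8L^3r\le M^4r$.
\end{proof}

We can now force some of the climbers to make progress.

\begin{lemma}\label{lem:climb}
Consider a position at a level $\lambda\ge2$, reached with fewer than $L^2$ gadgets. Let $a\ge0$ and $h$ be integers with $z\le h\le M^{3L-3}z$. Suppose that the pool has at least $k$ voters, all with satisfaction $0$, and that there are $M^3h$ climbers, all with satisfaction in $[a,\lambda-1]$.

Then one \textsc{Advance} and one \textsc{Seal} lead to a position in which the pool has lost at most $M^4h$ voters, all remaining pool voters have satisfaction $0$, and one of the following holds:
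\begin{enumerate}[label=(\roman*)]
\item there are exactly $z$ climbers, all with satisfaction at least $\lambda$;
\item there are exactly $h$ climbers, all with satisfaction in $[a+1,\lambda-1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that the pool has at least $k\ge M^4h$ voters. An open project is approved by at most $s$ climbers and at most $s$ pool voters. A gadget project is approved by no active voter.

\emph{Advancing.} The outcome of the position contains at least $3Lh$ open projects outside $W$. Otherwise, since $3Lhs<M^3h$, some climber and some $s$ pool voters would approve no project of the outcome outside $W$. They would form a full type that violates (E).

Advance to the first prefix that contains at least $3Lh$ new open projects, and let $p$ be their number. One step adds at most $r\le h$ projects, so $3Lh\le p\le4Lh$. Consequently,
\begin{equation}\label{eq:p}
(s+\lambda)p\le2M\cdot4Lh\le4M^2h\le M^3h.
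\end{equation}
Call an active voter \emph{touched} if she approves one of these $p$ projects.

\emph{Sealing is possible.} Let $X$ be any set of climbers that includes all the untouched ones. We claim that some set $Y$ of at most $M^4h$ pool voters includes all touched pool voters and satisfies \eqref{eq:balance}.

Each untouched climber has deficit at least $1$. So \eqref{eq:p} gives $\df(X)\ge M^3h-sp\ge\lambda p$. There are at most $sp$ touched pool voters, and their total deficit is at most $\lambda sp\le s\df(X)$. Start with these voters, and add untouched pool voters one at a time until the total deficit is at least $s\df(X)$. Each addition contributes exactly $\lambda$, so \eqref{eq:balance} holds when we stop. Since $\df(X)\le\lambda M^3h$, at most $sM^3h$ additions are needed. Thus
\[
|Y|\le sp+sM^3h\le(s+1)M^3h\le M^4h,
\]
and the pool is large enough. This proves the claim.

\emph{Few of the new projects are wasteful.} Consider the following trial continuation. Apply the claim with $X$ equal to the set of all climbers, and seal $X\cup Y$. No climber remains and all pool voters have satisfaction $0$, so we may descend to level $1$ and advance to the outcome. By Lemma~\ref{lem:waste}, at most $M^4r\le h$ of the $p$ projects are wasteful. Whether a project is wasteful is determined when it is added, so this conclusion does not depend on the continuation. We discard the trial and return to the position just after the advance.

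\emph{Choosing the survivors.} At least $3Lh-h\ge2Lh$ of the new projects are regular. A climber pays for each of them, and no climber pays more than $L$ times. Hence at least $2h$ climbers are touched, and each of them has satisfaction at least $a+1$.

If at least $z$ of them have satisfaction at least $\lambda$, keep $z$ such climbers. Otherwise more than $2h-z\ge h$ of them have satisfaction below $\lambda$, and we keep $h$ such climbers. In either case, let $X$ consist of all other climbers, take $Y$ from the claim, and seal $X\cup Y$.
\end{proof}

Repeating this step at every level gives our main structural result.

\begin{theorem}\label{thm:main}
Let $L,q\ge2$, $r\ge1$ and $k\ge(Lq)^{3L+9}r$ be integers. Consider a stable procedure on unit-cost instances with $qk$ voters and budget $k$. Suppose that it adds at most $r$ projects per step and at most $k+r$ in total, and that its outcome always satisfies EJR. Then there are such an instance, with outcome $W$, and disjoint sets $D_1,\dots,D_L$ of $r$ voters each, with the following properties.
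\begin{enumerate}[label=(\alph*)]
\item Every $i\in D_j$ has $u_i(W)=j$.
\item Let $S$ be any nonempty subset of $D_1\cup\dots\cup D_L$ with
\begin{equation}\label{eq:light}
|S\cap(D_1\cup\dots\cup D_j)|<jq\qquad\text{for } j=1,\dots,L.
\end{equation}
Then the instance has $L$ projects whose set of supporters is $S$, and none of them is in $W$.
\end{enumerate}
\end{theorem}
\begin{proof}
We go through the levels $\lambda=L,L-1,\dots,2$. Each begins with $M^{3L}z$ climbers of satisfaction $0$. Apply Lemma~\ref{lem:climb} for $a=0,1,\dots$, with $h=M^{3(L-a-1)}z$, until case (i) occurs. This takes at most $\lambda$ applications, because case (ii) is impossible for $a=\lambda-1$. In particular, $h\ge z$ in every application. Then descend to level $\lambda-1$, which creates $z$ finished voters with label $\lambda$.

We check the remaining hypotheses of the lemma. Altogether at most $L(L-1)<L^2$ gadgets are sealed. The number of voters outside the pool never exceeds
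\[
L\left(M^{3L}z+L\cdot M^{3L+1}z\right)\le M^{3L+3}z\le k.
\]
Since $n\ge2k$, the pool always has at least $k$ voters.

On reaching level $1$, advance to the outcome $W$. Our instance is $I(W,\FF)$ for this final position. Call a voter \emph{clean} if she approves no wasteful project of $W$. By Lemma~\ref{lem:waste}, at most $M^5r$ voters are not clean. A clean unsealed voter approves only regular projects of $W$, and has paid for each of them.

A clean finished voter with label $j$ had satisfaction $0$ before level $j$ and reached satisfaction at least $j$ during that level. She paid at most $j$ times during that level and never afterwards. Her final satisfaction is therefore exactly $j$. Since $z-M^5r\ge r$, we can choose $r$ such voters as $D_j$, for each $j\ge2$.

Likewise, a clean pool voter has final satisfaction at most $1$. Fewer than $q$ pool voters have satisfaction $0$, and $k-q-M^5r\ge r$. So we can choose $r$ clean pool voters of satisfaction $1$ as $D_1$. This proves (a).

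The voters in $D_j$ have final label $j$. A set $S$ as in (b) is therefore light in the final position, and its $L$ projects belong to the instance. No operation creates a light type, so $S$ was light throughout. If one of its projects were in $W$, it would be wasteful. This is impossible, since the members of $S$ are clean.
\end{proof}

\subsection{The Upper Bound and Further Consequences}
Let $f$ be a nearly sequential rule with EJR. Supersets of a set satisfying EJR also satisfy it, so the outcomes of the underlying procedure satisfy EJR. Given $L$, $q$ and any integer $r_0\ge 1$, we can choose $k$ so large that $r=\max\{r_0,\lceil r(k)\rceil\}$ satisfies $k\ge(Lq)^{3L+9}r$. Theorem~\ref{thm:main} then gives an instance $I$ with sets $D_j$ of size at least $r_0$. The voters of $D_j$ have satisfaction at most $j$ with $f(I)$, and $f(I)$ contains none of the projects in (b). We use the theorem in this form below.

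\begin{theorem}\label{thm:degree}
Let $f$ be a sequential or nearly sequential rule that satisfies EJR. Then, for every $\ell\ge1$,
\[
\frac{\ell-1}2\ \le\ d_f(\ell)\ \le\ \frac{\ell+1}2.
\]
The upper bound holds already on unit-cost instances.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, fix $q\ge2$ and apply Theorem~\ref{thm:main} with $L=\ell+1$ and $r\ge q$. Let $V$ consist of $q-1$ voters from $D_1$, $q$ voters from each of $D_2,\dots,D_\ell$, and one voter from $D_{\ell+1}$.

For $j\le\ell$, exactly $jq-1$ members of $V$ lie in $D_1\cup\dots\cup D_j$. Also $|V|=\ell q<Lq$. So $V$ satisfies \eqref{eq:light}, and it is $T$-cohesive for a set $T$ of $\ell$ projects of type $V$. Its average satisfaction is at most
\[
\frac1{\ell q}\left(q\,\frac{\ell(\ell+1)}2-1+(\ell+1)\right)=\frac{\ell+1}2+\frac1q.
\]
Since $q$ is arbitrary, the bound follows.
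\end{proof}

For a sequential rule, the choice $q=r=2$ gives average satisfaction at most $\ell/2+1$ with $k=2(2\ell+2)^{3\ell+12}$. Theorem~\ref{thm:degree} also shows that no nearly sequential rule shares the guarantee of PAV, namely an average satisfaction strictly above $\ell-1$ for all $\ell$ on unit-cost instances. That guarantee implies EJR on those instances, and it contradicts the upper bound for $\ell\ge4$.

The barrier is not specific to averages. The next theorem applies to any outcome of \mes{} on a unit-cost instance with integer quota at least $2$, since these outcomes satisfy EJR+ \citep{brillpeters2023}. It says that whatever objection the unfunded projects provide against such an outcome, nearly the same objection arises for every sequential rule with EJR.

\begin{theorem}\label{thm:transfer}
Let $I_0$ be a unit-cost instance with integer quota $q\ge2$ in which every project has a supporter, and let $W_0$ satisfy EJR+ in $I_0$. Let $f$ be a nearly sequential rule that satisfies EJR. Then some unit-cost instance $I$ with quota $q$ contains, up to renaming, the voters of $I_0$ and the projects of $I_0$ outside $W_0$, with exactly the same supporters, such that
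\begin{itemize}[leftmargin=*]
\item[-] $f(I)$ contains none of these projects, and
\item[-] $u_i(f(I))\le u_i(W_0)+1$ for each of these voters $i$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose $I_0$ has $n_0$ voters and $m_0$ projects. Apply Theorem~\ref{thm:main} with $L=m_0+2$ and $r\ge n_0$. Identify each voter $i$ of $I_0$ with a distinct member of $D_{u_i(W_0)+1}$. She then lies in $D_1\cup\dots\cup D_j$ exactly when $u_i(W_0)<j$. By EJR+, the supporters of each project outside $W_0$ satisfy \eqref{eq:light}. For each such set of supporters, property (b) provides $L\ge m_0$ unfunded projects.
\end{proof}

Finally, we turn to the core.

\begin{theorem}\label{thm:core}
Let $f$ be a nearly sequential rule that satisfies EJR. For every $\gamma\ge1$ there is a unit-cost instance on which the outcome of $f$ is not in the $\gamma$-core. In particular, no nearly sequential rule always selects from the core.
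\end{theorem}
\begin{proof}
We may assume that $\gamma$ is an integer. Choose $L$ with $\sum_{j=1}^L1/j\ge4\gamma^2$; then $L\ge2\gamma$. Apply Theorem~\ref{thm:main} with $q=2$ and $r\ge L!$, and let $R=2\gamma L!$.

For each $j\le L$, split $\{1,\dots,R\}$ into $L!/j$ blocks of size $2\gamma j$, and assign the blocks to distinct voters of $D_j$. Let $V$ be the set of all voters who receive a block. For $t\le R$, let $S_t$ be the set of voters whose block contains $t$.

Each $S_t$ has one member in each $D_j$, so it satisfies \eqref{eq:light}. The blocks for $j=1$ have size $2\gamma\le L$, so no set occurs more than $L$ times among $S_1,\dots,S_R$. Hence the instance has a set $T$ of $R$ distinct projects with these sets of supporters. Every $i\in V\cap D_j$ has
\[
u_i(T)=2\gamma j\ge\gamma(j+1)\ge\gamma\bigl(u_i(f(I))+1\bigr).
\]
Moreover, the share of the budget that belongs to $V$ is
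\[
\frac{|V|}{2}=\frac{L!}{2}\sum_{j=1}^L\frac1j\ \ge\ 2\gamma^2L!=\gamma\cost(T).
\]
So $f(I)$ is not in the $\gamma$-core. The last statement follows because a rule that always selects from the core satisfies EJR.
\end{proof}

\section{Proportionality Degree of a Sequential Rule with PJR}
We now show that sequential selection alone does not cause the factor of one half. In Phragm\'en's rule, a voter hands over her entire balance whenever a project she approves is bought. In the variant below she hands over only a fraction, which shrinks as her satisfaction grows. Limiting the share of a balance that may be spent is also a feature of the PropRank rule of \citet{skowron2026a}, where it serves to handle additive utilities.

\begin{tcolorbox}[standard jigsaw,opacityback=0]
\begin{definition}[\textsc{Partial-Spending Phragm\'en}]
Let $\theta(u)=2/(2+\lfloor\sqrt u\rfloor)$. The rule has two phases, and it breaks ties by a fixed order on project names.

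\medskip
In the first phase, time runs from $0$ to $\tau=B/n$. The balance $y_i$ of voter $i$ starts at $0$ and grows at unit rate. If her current satisfaction is $u_i$, she \emph{offers} $\theta(u_i)y_i$ to each unselected project that she approves. As soon as the offers to a project cover its cost, the project is selected, its supporters pay their offers, and all offers are recomputed.

\medskip
The second phase runs \mes{} on the remaining balances. It repeatedly finds the least $\rho$ for which some unselected project $t$ has $\sum_{i:\,t\in A_i}\min\{y_i,\rho\}=\cost(t)$, selects $t$, and charges each supporter $\min\{y_i,\rho\}$. It stops when no such project exists.
\end{definition}
\end{tcolorbox}

Offers rise continuously between purchases and do not rise at a purchase. Hence the offers to an unselected project never exceed its cost. The voters receive $B$ in total, so the outcome is feasible.

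The analysis uses a quadratic potential, in the spirit of \citet{skowron2021}. The argument for PJR follows the reasoning about payments in \citet{brill2023}.

\begin{theorem}\label{thm:partial}
\textsc{Partial-Spending Phragm\'en} is sequential and runs in polynomial time on rational inputs. For arbitrary costs, it satisfies PJR and has proportionality degree at least $\ell-3\sqrt\ell$.
\end{theorem}
\begin{proof}
Each step selects the project with the earliest purchase time or, in the second phase, the least $\rho$. These quantities do not depend on the other unselected projects, so the rule is sequential. Each step solves one linear or piecewise linear equation per project. It multiplies a common denominator of the costs, the time and the balances by an integer whose length is polynomial in the input size. So the running time is polynomial.

Let $V$ be $T$-cohesive, and let $c_1\le\dots\le c_\ell$ be the costs of the projects in $T$. Then $|V|\tau\ge\cost(T)$. If all of $T$ is selected, both guarantees are immediate, so assume otherwise. At any moment, let $\kappa$ be the cost of the cheapest unselected project of $T$. This quantity never decreases. Throughout the first phase,
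\begin{equation}\label{eq:offers}
\sum_{i\in V}\theta(u_i)y_i\le\kappa.
\end{equation}

\emph{PJR.} The group $V$ pays at most the current value of $\kappa$ for each project. In the first phase this is \eqref{eq:offers}, and in the second it follows from the minimality of $\rho$. Suppose that only $b<\ell$ selected projects have a supporter in $V$. Before the $j$-th of them is selected, at most $j-1$ projects of $T$ have been selected, so $V$ pays at most $c_j$ for it. At the end, $V$ holds less than $\kappa\le c_{b+1}$. Thus $|V|\tau<c_1+\dots+c_{b+1}\le\cost(T)$, a contradiction.

\emph{Degree.} It suffices to consider the first phase. Define the potential
\[
\Psi=\frac1{2\kappa}\sum_{i\in V}\theta(u_i)y_i^2.
\]
It starts at $0$. By \eqref{eq:offers}, it grows at rate at most $1$ between purchases.

Index by $e$ the payments made by members of $V$, one for each voter and each selected project that she approves. Let $x_e$ be the amount paid. Let $\theta_e$ and $\kappa_e$ be the payer's fraction and the value of $\kappa$ just before the purchase. The payment multiplies her balance by $1-\theta_e$, which lowers $\Psi$ by $(2-\theta_e)x_e^2/(2\kappa_e)$. Updating the fractions and $\kappa$ after the purchase can only lower $\Psi$ further. From now on, let $u_i$, $y_i$ and $\kappa^*$ denote the values at the end of the first phase. We have
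\[
\sum_e\frac{(2-\theta_e)x_e^2}{2\kappa_e}+\sum_{i\in V}\frac{\theta(u_i)y_i^2}{2\kappa^*}\le\tau
\qquad\text{and}\qquad
\sum_ex_e+\sum_{i\in V}y_i=|V|\tau.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|V|^2\tau\le\sum_e\frac{2\kappa_e}{2-\theta_e}+\sum_{i\in V}\frac{2\kappa^*}{\theta(u_i)}.
\end{equation}
By the choice of $\theta$,
\[
\frac2{2-\theta(j)}=1+\frac1{1+\lfloor\sqrt j\rfloor}\le1+\frac1{\sqrt{j+1}}
\qquad\text{and}\qquad
\frac2{\theta(u)}\le2+\sqrt u.
\]
Voter $i$ makes one payment at each satisfaction $j=0,\dots,u_i-1$, and $\sum_{j<u_i}1/\sqrt{j+1}\le2\sqrt{u_i}$. Let $U$ be the average of the $u_i$ over $V$. Dividing \eqref{eq:cs} by $|V|$, and using $\kappa_e\le\kappa^*$ and the concavity of the square root, we obtain
\begin{equation}\label{eq:cost}
\cost(T)\le\frac1{|V|}\sum_e\kappa_e+\kappa^*\bigl(3\sqrt U+2\bigr).
\end{equation}

Define the positive nondecreasing function $g(x)=c_{\min\{\lfloor x\rfloor+1,\ell\}}$. When the average satisfaction of $V$ is $x$, at most $\lfloor x\rfloor$ projects of $T$ have been selected, so $\kappa\le g(x)$. A purchase that raises the average from $x$ to $x'$ involves $|V|(x'-x)$ payments. It therefore contributes at most $(x'-x)g(x)\le\int_x^{x'}g$ to the first term of \eqref{eq:cost}. Also $\kappa^*\le g(U)$. Hence
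\[
\int_0^\ell g(x)\,dx=\cost(T)\le\int_0^{U+3\sqrt U+2}g(x)\,dx.
\]
It follows that $\ell\le U+3\sqrt U+2\le(\sqrt U+3/2)^2$. For $\ell\ge9$ this gives $U\ge(\sqrt\ell-3/2)^2\ge\ell-3\sqrt\ell$. For $\ell<9$ the claimed bound is negative.
\end{proof}

\section{Conclusion and Future Work}
The factor of one half in the proportionality degree of \mes{} is unavoidable for any rule that combines sequential selection with EJR. Neither requirement causes it alone. Theorem~\ref{thm:partial} avoids it with a sequential rule, and for unit costs PAV avoids it while satisfying EJR. The same combination also rules out every constant approximation of the core.

Two questions remain open. First, our instances have budget $\ell^{O(\ell)}$, because each step of Lemma~\ref{lem:climb} keeps only a small fraction of the climbers. We do not know whether a sequential rule with EJR can beat the factor of one half in elections whose size is polynomial in $\ell$. Second, Lemma~\ref{lem:waste} relies on exact EJR leaving almost no budget to spare. It would be interesting to find the best degree of a sequential rule that may fall short of EJR by a fixed number of projects per group.

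\end{document}
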